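\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bbm,geometry}
\usepackage{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title{\bf Moment Conditions for Dynamic Panel Multinomial Logit Models: A Coupling Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a simpler proof of the main theorem of Dano, Honor\'e and Weidner (2026), which constructs moment conditions free of the fixed effects in the dynamic multinomial logit model. Each period's utility shocks define a map from the lagged choice to the current choice. We apply these maps in two different orders, using the same shocks. The two terms of each moment function then have the expectation of one and the same random variable, so no marginal distribution has to be computed. The argument extends in a few lines to non-cyclic permutations. We also give a direct proof of the accompanying identification result that uses neither Jacobians nor a global univalence theorem.
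\end{abstract}

\section{Introduction}

Persistence in observed choices may reflect state dependence or permanent differences in tastes. Short panels make it hard to tell the two apart, because individual effects cannot be estimated consistently \citep{NS48}. For the dynamic multinomial logit model, \citet{DHW26}, henceforth DHW, show how to eliminate those effects using moment functions indexed by pairs of cyclic permutations of the time periods. This paper gives a simpler proof of that result, which is their Theorem~1.\footnote{We follow the numbering in the October 2026 version of DHW. The December 2026 revision states and proves Theorem~1 in the same way.}

In static logit models the fixed effects can be removed by conditioning \citep{Rasch60,Ch80}. \citet{HK00} carry this approach over to dynamic models with regressors by matching covariates across periods. Moment conditions avoid the matching. \citet{Bon12} gives a general framework for finding them, and \citet{Kit22} and \citet{HW25} obtain explicit ones for binary outcomes. \citet{Dano23} treats binary and multinomial outcomes by subtracting two functions whose conditional means equal the same transition probability, and relies on partial fractions to find such functions.

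The closest earlier argument is that of DHW, and it is the only proof of their theorem that we know. It is already short. They define a transformed likelihood for each permutation and compute its ratio to the true likelihood. They then factor it as a Markov chain, sum out the later outcomes of the chain, evaluate the remaining product for each history, and compare the products for the two permutations.

We keep the ratio calculation, which takes one display and is the only place where the logit form matters. We replace the remaining steps by one observation. The shocks of period $t$ determine a map $F_t$ from lagged to current choices, and a cyclic permutation prescribes an order in which to apply $F_1,\ldots,F_T$. Two orders that begin with the same $k$ maps produce the same first $k$ choices, whatever the shocks. The two terms of the moment function therefore cancel before any probability is evaluated. For non-cyclic permutations, the same observation replaces a four-step proof in DHW by one paragraph.

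The tools are standard. Driving several Markov chains with the same independent random maps is a familiar coupling \citep{PW96,DF99}, and the values $F_t(r)$ are dynamic potential outcomes in the sense of \citet{Tor19}. The moment functions, the generation orders and the ratio identity are due to DHW. Our contribution is the use of this coupling to prove their theorem, together with a shorter proof of their identification result.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:moments} states and proves the main theorem, and Section~\ref{sec:general} extends the proof to general permutations. Section~\ref{sec:id} turns to identification, with the proof in the Appendix. Section~\ref{sec:conclusion} concludes.

\section{Multinomial logit model}
\label{sec:model}

An individual with initial choice $Y_0\in\{1,\ldots,Q\}$, covariates $X$ and fixed effects $A=(A_1,\ldots,A_Q)\in\mathbb{R}^Q$ makes the choices
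\begin{equation}
Y_t=\argmax_{q\in\{1,\ldots,Q\}}\big\{z_t(q,Y_{t-1},X,\theta_0)+A_q+\varepsilon_{qt}\big\},\qquad t=1,\ldots,T.
\label{Model}
\end{equation}
The index functions $z_t$ are arbitrary and real-valued, and $\theta_0$ is the true value of the common parameter. The shocks $\varepsilon_{qt}$ are i.i.d.\ type I extreme value and independent of $(Y_0,X,A)$. Nothing is assumed about the joint distribution of $(Y_0,X,A)$. We write $Y=(Y_1,\ldots,Y_T)$.

The only outside result we use is the logit formula \citep{McF74}. For constants $v_1,\ldots,v_Q$, the maximizer of $v_q+\varepsilon_{qt}$ is almost surely unique, and it equals $q$ with probability $e^{v_q}/\sum_{s=1}^Q e^{v_s}$.

\section{Moment conditions free of fixed effects}
\label{sec:moments}

\subsection{Moment functions}

For a permutation $\sigma$ of $\{1,\ldots,T\}$, set $\sigma(0):=\sigma(T)$ and define
\begin{equation}
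S^\sigma_{y_0}(y,x,\theta):=\exp\Big(\sum_{t=1}^T\big[z_t(y_{\sigma(t-1)},y_{t-1},x,\theta)-z_t(y_t,y_{t-1},x,\theta)\big]\Big).
\label{DefS}
\end{equation}
The generation order of $\sigma$ is the sequence $\tau(j):=\sigma^j(T)$, $j=1,\ldots,T$. We add $\tau(0):=0$, so that $\tau(j)=\sigma(\tau(j-1))$ for all $j\geq1$. The permutation is cyclic if $\tau(1),\ldots,\tau(T)$ are distinct, in which case $\tau(T)=T$. The cyclic permutation with $\tau(j)=j$ is denoted by $\sigma_+$, and it has $S^{\sigma_+}=1$.

\subsection{Main result}

\begin{theorem}[DHW, Theorem 1]
\label{th:main}
Let $\sigma_1\neq\sigma_2$ be cyclic permutations with generation orders $\tau_1$ and $\tau_2$, and let $k$ be the first index with $\tau_1(k)\neq\tau_2(k)$. For $q\in\{1,\ldots,Q\}$, define
\begin{equation}
m_{y_0}(y,x,\theta):=\one\{y_{\tau_1(k)}=q\}\,S^{\sigma_1}_{y_0}(y,x,\theta)-\one\{y_{\tau_2(k)}=q\}\,S^{\sigma_2}_{y_0}(y,x,\theta).
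\label{DefM}
\end{equation}
Then
\begin{equation}
\E\big[m_{Y_0}(Y,X,\theta_0)\,\big|\,Y_{\tau_1(1)},\ldots,Y_{\tau_1(k-1)},Y_0,X,A\big]=0,
\label{Cond}
\end{equation}
and, for every function $g:\{1,\ldots,Q\}^{k-1}\to\mathbb{R}$,
\begin{equation}
\E\big[g(Y_{\tau_1(1)},\ldots,Y_{\tau_1(k-1)})\,m_{Y_0}(Y,X,\theta_0)\,\big|\,Y_0,X,A\big]=0.
\label{Weighted}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition on $(Y_0,X,A)$ throughout, put $y_0=Y_0$, and suppress $(X,\theta_0)$. The random maps
\[
F_t(r):=\argmax_s\big\{z_t(s,r)+A_s+\varepsilon_{st}\big\},\qquad t=1,\ldots,T,
\]
are independent. For a permutation $\sigma$, consider the system
\begin{equation}
y_{\sigma(t-1)}=F_t(y_{t-1}),\qquad t=1,\ldots,T.
\label{System}
\end{equation}
For $\sigma=\sigma_+$ this is the model, and its solution is $Y$. For any $\sigma$ and any fixed $y$,
\begin{equation}
P\big(y\text{ solves \eqref{System}}\big)
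=\prod_{t=1}^T\frac{\exp\big(z_t(y_{\sigma(t-1)},y_{t-1})+A_{y_{\sigma(t-1)}}\big)}{\sum_{s}\exp\big(z_t(s,y_{t-1})+A_s\big)}
=S^\sigma_{y_0}(y)\,P(Y=y),
\label{Ratio}
\end{equation}
because the denominators and the sum $\sum_t A_{y_{\sigma(t-1)}}$ are the same for $\sigma$ as for $\sigma_+$.

If $\sigma$ is cyclic, then \eqref{System} is the recursion $y_{\tau(j)}=F_{\tau(j-1)+1}(y_{\tau(j-1)})$, $j=1,\ldots,T$, which assigns each coordinate once. It thus has a unique solution $Y^\sigma$, and \eqref{Ratio} says that $\E[f(Y)S^\sigma_{Y_0}(Y)]=\E[f(Y^\sigma)]$ for every $f$. Since $\tau_1$ and $\tau_2$ agree before position $k$, the left side of \eqref{Weighted} equals
\[
\E\Big[h\big(Y^{\sigma_1}_{\tau_1(1)},\ldots,Y^{\sigma_1}_{\tau_1(k)}\big)-h\big(Y^{\sigma_2}_{\tau_2(1)},\ldots,Y^{\sigma_2}_{\tau_2(k)}\big)\Big],
\]
where $h(u_1,\ldots,u_k):=g(u_1,\ldots,u_{k-1})\one\{u_k=q\}$. Both recursions start at $Y_0$ and apply the same maps in their first $k$ steps, so the integrand is zero. This proves \eqref{Weighted}, and taking $g$ to be an indicator gives \eqref{Cond}.
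\end{proof}

\subsubsection{Example: three periods}

Let $T=3$, and let $\sigma$ be the cyclic permutation with generation order $(2,1,3)$. The two recursions are
\[
Y_0\xrightarrow{\,F_1\,}Y_1\xrightarrow{\,F_2\,}Y_2\xrightarrow{\,F_3\,}Y_3
\qquad\text{and}\qquad
Y_0\xrightarrow{\,F_1\,}Y^\sigma_2\xrightarrow{\,F_3\,}Y^\sigma_1\xrightarrow{\,F_2\,}Y^\sigma_3 .
\]
The moment function in \eqref{DefM} for the pair $(\sigma,\sigma_+)$ is
\begin{equation}
m^q_{y_0}(y,x,\theta):=\one\{y_2=q\}\,S^\sigma_{y_0}(y,x,\theta)-\one\{y_1=q\}.
\label{T3}
\end{equation}
It has mean zero at $\theta_0$ because $Y^\sigma_2$ and $Y_1$ are both equal to $F_1(Y_0)$.

\section{Moment conditions for more general permutations}
\label{sec:general}

DHW also pair permutations that are not cyclic. The system \eqref{System} then contains closed loops, such as $y_3=F_4(y_3)$ when $\sigma(3)=3$. A loop that is common to both systems does not disturb the coupling.

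\begin{theorem}[DHW, Theorem 2]
\label{th:general}
Let $\sigma_1\neq\sigma_2$ be permutations whose cycles coincide, apart from the cycle containing $T$. Let $C$ be the union of the common cycles, and define $k$ and $m$ as in Theorem~\ref{th:main}. Then \eqref{Cond} and \eqref{Weighted} hold with $Y_C=(Y_t)_{t\in C}$ added to the conditioning variables.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Use the conventions of the previous proof and fix $c\in\{1,\ldots,Q\}^C$. The equations in \eqref{System} with $t-1\in C$ involve only $y_C$ and are the same for $\sigma_1$ and $\sigma_2$. Let $L$ be the event that $y_C=c$ satisfies them. The other equations are the first $T-|C|$ steps of the recursion, and they determine the coordinates outside $C$. Let $Y^{\sigma_i}$ consist of those coordinates together with $c$. A vector $y$ with $y_C=c$ solves the system for $\sigma_i$ exactly when $L$ occurs and $Y^{\sigma_i}=y$. Hence \eqref{Ratio} gives
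\[
\E\big[\one\{Y_C=c\}\,f(Y)\,S^{\sigma_i}_{Y_0}(Y)\big]=\E\big[\one_L\,f(Y^{\sigma_i})\big]
\]
for every $f$. It follows that $\E[\one\{Y_C=c\}\,g\,m]$ is the expectation of $\one_L$ times the integrand in the previous proof. That integrand is again zero, since the first $k$ steps of the two recursions agree. As $c$ and $g$ are arbitrary, both claims follow.
\end{proof}

\begin{remark}
Summing \eqref{Ratio} over $y$ shows that $\E[S^\sigma_{Y_0}(Y,X,\theta_0)\mid Y_0,X,A]$ is the expected number of solutions of \eqref{System}. For cyclic $\sigma$ this number is one, which recovers Lemma~1 of DHW. With loops there may be no solution or several, as in the simultaneous discrete response models studied by \citet{Tam03}. This explains why the transformed likelihood need not sum to one.
\end{remark}

\section{Identification}
\label{sec:id}

Let $T=3$ and $Q\geq3$, and consider the specification
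\begin{equation}
z_t(q,r,x,\theta)=\gamma_q\one\{r=q\}+x_{tq}\,\beta,\qquad \theta=(\beta,\gamma_1,\ldots,\gamma_Q)\in\Theta .
\label{Spec}
\end{equation}
DHW identify $\theta_0$ from averages of \eqref{T3} over suitable covariate regions. They differentiate these averages, show that the Jacobian is diagonally dominant, deduce from Gershgorin's theorem that it is a $P$-matrix, and apply the univalence theorem of \citet{GN65}.

We instead compare two parameter values in the coordinate where they differ most. This is the classical argument for the invertibility of diagonally dominant matrices \citep{Tau49}, whose nonlinear version is developed by \citet{More72}. It allows $\Theta$ to be any bounded set, where DHW require a closed rectangle. The other assumptions and the covariate regions are theirs.

\begin{assumption}
\label{ass:reg}
The data follow \eqref{Model} and \eqref{Spec} with $\theta_0\in\Theta$, and $\Theta$ is bounded. For each $q$ there are a set $\mathcal{X}^{reg}_q\subseteq\mathbb{R}^{3Q}$ and a compact set $\mathcal{A}_q$ such that $P(A\in\mathcal{A}_q\mid Y_0=q,X=x)$ is bounded away from zero on $\mathcal{X}^{reg}_q$.
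\end{assumption}

Fix $B>1/2$. For each $q$, consider the differences
\begin{equation}
x_{1q}-x_{3q},\qquad x_{3q}-x_{2q},\qquad x_{3r}-x_{1r},\qquad x_{2r}-x_{3r}\qquad(r\neq q).
\label{Diffs}
\end{equation}
Among the points $x\in\mathcal{X}^{reg}_q$ with $\|x\|_\infty<B$, let $\mathcal{X}^\beta_q$ contain those for which all the differences in \eqref{Diffs} exceed $1/2$. Let $\mathcal{X}^\gamma_{q,\epsilon}$ contain those for which they are all at least $\epsilon/3$ and $|x_{tl}-x_{sl}|<\epsilon$ for all $t,s,l$.

\begin{proposition}[DHW, Proposition 1]
\label{prop:id}
Suppose that Assumption~\ref{ass:reg} holds, that $P(Y_0=1,X\in\mathcal{X}^\beta_1)>0$, and that $P(Y_0=q,X\in\mathcal{X}^\gamma_{q,\epsilon})>0$ for all $q$ and all $\epsilon\in(0,3B)$. Define $\Xi=(\Xi_0,\ldots,\Xi_Q)$ by
\begin{align*}
\Xi_0(\theta)&:=\E\big[m^1_{Y_0}(Y,X,\theta)\,\big|\,Y_0=1,\ X\in\mathcal{X}^\beta_1\big],\\
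\Xi_q(\theta)&:=\E\big[m^q_{Y_0}(Y,X,\theta)\,\big|\,Y_0=q,\ X\in\mathcal{X}^\gamma_{q,\epsilon_q}\big],\qquad q=1,\ldots,Q.
\end{align*}
For all sufficiently small $\epsilon_1,\ldots,\epsilon_Q>0$, the map $\Xi$ is injective on $\Theta$, and $\theta_0$ is its only zero there.
\end{proposition}

The Appendix gives the proof, along with an explicit admissible range for the $\epsilon_q$.

\section{Conclusion}
\label{sec:conclusion}

The moment conditions of DHW follow from two facts. Weighting the data by $S^\sigma$ has the same effect on expectations as applying the choice maps in a different order, and the first $k$ choices depend only on the first $k$ maps applied. The first fact uses the logit form, while the second holds for every realization of the shocks. We have not addressed the conjecture of DHW on the number of linearly independent moment conditions.

\appendix

\section{Proof of Proposition~\ref{prop:id}}

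\paragraph{Preliminaries.}
The probability of each history is positive and continuous in $(x,\alpha)$, where $\alpha$ is the value of $A$. It is therefore bounded away from zero on the compact set $\{\|x\|_\infty\leq B\}\times\mathcal{A}_q$. By Assumption~\ref{ass:reg}, there is then a $\pi\in(0,1)$ with
\[
P(Y=y\mid Y_0=q,X=x)\geq\pi
\]
for all $y$, all $q$ and all $x\in\mathcal{X}^{reg}_q$ with $\|x\|_\infty<B$. Let $R:=\sup_{\theta\in\Theta}\|\theta\|_\infty$, and take any $\epsilon_1,\ldots,\epsilon_Q$ with
\[
0<\epsilon_q<\tfrac13\,\pi e^{-6R}.
\]

When $y_0=q$, the function $m^q$ in \eqref{T3} depends on $\theta$ only at histories $y=(r,q,l)$. At such a history, \eqref{DefS} and \eqref{Spec} give $S^\sigma=e^{\lambda(\theta)}$, with
\[
\lambda(\theta)=(a_r+b_l)\,\beta+\one\{r\neq q,\ l\neq q\}\big(\gamma_q+\one\{r=l\}\gamma_r\big),
\]
where
\[
a_r:=(x_{1q}-x_{3q})+(x_{3r}-x_{1r}),\qquad b_l:=(x_{3q}-x_{2q})+(x_{2l}-x_{3l}).
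\]
Note that $\lambda$ is linear in $\theta$ and that $a_q=b_q=0$.

\paragraph{Comparing two parameter values.}
Let $\theta\neq\tilde\theta$ be points of $\Theta$, and put $\delta:=\tilde\theta-\theta$ and $M:=\|\delta\|_\infty$. After exchanging the two points if necessary, some coordinate of $\delta$ equals $+M$.

Suppose first that it is the coordinate of $\beta$, and take $q=1$. On $\mathcal{X}^\beta_1$ we have $a_r>1$ for $r\neq1$ and $b_l>1$ for $l\neq1$. Thus $\lambda(\delta)=0$ if $r=l=1$, and in every other case
\[
\lambda(\delta)\geq M\big(a_r+b_l-2\cdot\one\{r\neq1,\ l\neq1\}\big)>0.
\]
Every history has positive probability, so $\Xi_0(\tilde\theta)>\Xi_0(\theta)$.

Suppose next that it is the coordinate of $\gamma_q$. Let $I$ be the indicator that $r,q,l$ are distinct. On $\mathcal{X}^\gamma_{q,\epsilon_q}$ we have
\[
|a_r+b_l|=\big|(x_{1q}-x_{2q})+(x_{3r}-x_{1r})+(x_{2l}-x_{3l})\big|<3\epsilon_q<1 .
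\]
The $\gamma_q$ and $\gamma_r$ coordinates of $\delta$ have a nonnegative sum, so $\lambda(\delta)\geq M(I-3\epsilon_q)$. Also, $\lambda(\theta)$ and $\lambda(\tilde\theta)$ lie in $[-3R,3R]$. By the mean value theorem, for some $\xi$ in that interval,
\[
e^{\lambda(\tilde\theta)}-e^{\lambda(\theta)}=e^{\xi}\lambda(\delta)\geq M\big(e^{-3R}I-3\epsilon_qe^{3R}\big).
\]
Since $Q\geq3$, at least one history $(r,q,l)$ has $I=1$. Multiplying by $\one\{Y_2=q\}$ and taking expectations therefore gives
\[
\Xi_q(\tilde\theta)-\Xi_q(\theta)\geq M\big(\pi e^{-3R}-3\epsilon_qe^{3R}\big)>0 .
\]

In both cases $\Xi(\tilde\theta)\neq\Xi(\theta)$, so $\Xi$ is injective. The moment functions are bounded on the conditioning events, so Theorem~\ref{th:main} and iterated expectations give $\Xi(\theta_0)=0$. \ \rule{0.5em}{0.5em}

\end{document}
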